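# The Minimax Rate of Factorisable Multitask Quantile Regression with Predictable Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm penalized quantile regression with $m$ responses, $p$ covariates and $r$ factors is studied when the covariates may be arbitrary functions of the past. No independence over time, stationarity or mixing is assumed. If no observation has excessive leverage, an approximate minimizer has mean squared in-sample error of order $\tau(1-\tau)r(m+p+\gamma)/(f^2mn)$. Here $f$ bounds the conditional density from below near the $\tau$-quantile, and $\gamma$ bounds a normalized log-determinant of the random Gram matrix. A lower bound shows that, for large $n$, no estimator improves this order. For independent data, the result sharpens the rate, the growth condition and the optimization tolerance in the main theorem of Chao, Härdle and Yuan. For autoregressive covariates with any mixture of roots in $[0,1]$, we prove that $\gamma=O(p)$, so the rate for independent data is retained. The main tool is a chaining inequality over a nuclear norm ball whose shape depends on the data.

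**KEY WORDS:** Factor model; quantile regression; nuclear norm; self-normalized martingale; unit root; minimax rate.

**JEL:** C13, C32, C38.

## 1. Introduction

The tail risk of many assets is usually forecast from lagged returns and persistent economic indicators. Such covariates depend on earlier responses, and their Gram matrix may stay random however long the sample is. A model that allows this is
$$q_j(\tau\mid\mathcal F_{i-1})=X_i^\top\Gamma_{*j},\qquad i\le n,\ j\le m.\tag{1.1}$$
The left side is the $\tau$-quantile of the response $Y_{ij}$ given the past, $X_i\in\mathbb R^p$ is known at time $i-1$, and $\Gamma\in\mathbb R^{p\times m}$ has rank at most $r$.

Chao, Härdle and Yuan (2021), henceforth CHY, estimate $\Gamma$ by minimizing the check loss plus a nuclear norm penalty, up to an optimization error $\delta$. Their main theorem (Theorem 3.2 there) assumes i.i.d. data with $\|X_i\|\le B_p$. It bounds the squared prediction error by a multiple of
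$$\frac{\kappa\,r(m+p\vee B_p)\log(pm)}{f^2mn},\tag{1.2}$$
where $\kappa$ is a condition number of the covariates. They leave open the theory for time series, the optimality of the rate, and the behavior at extreme quantiles. This leads to the question: *how accurately can $\Gamma$ be estimated when the covariates are only known to be predictable?*

Our answer is the rate
$$\frac{\tau(1-\tau)\,r\,(m+p+\gamma)}{f^2mn},\qquad \gamma\ge\log\det(V_0^{-1}X^\top X),\tag{1.3}$$
where $V_0$ is a nonrandom lower bound for the Gram matrix $X^\top X$.

- **Upper bound.** Theorem 3.2 covers the estimator of CHY and a version normalized by $X^\top X$. Under a leverage condition, the normalized version attains (1.3), with no condition number and no further logarithm. The level $\tau$ may approach 0 or 1.
- **Lower bound.** Theorem 3.7 shows that (1.3) is the minimax order. Feedback from the responses to the covariates therefore costs the additive term $r\gamma$.
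- **Examples.** Stable designs have $\gamma=0$, and mixtures of stationary and integrated covariates have $\gamma=O(p)$.

For least squares, the rate $r(m+p)/(mn)$ is classical (Bunea, She and Wegkamp, 2011; Negahban and Wainwright, 2011). Zheng, Jedra and Proutiere (2025) obtain rank-adaptive bounds for linear dynamical systems. Low-rank estimation with nonsmooth losses is treated for independent observations by Elsener and van de Geer (2018), Alquier, Cottet and Lecué (2019) and Shen et al. (2022). Rates without logarithms already occur in that literature, so our main contribution concerns dependence. Wang et al. (2024) give robust low-rank bounds under mixing, with logarithmic factors. The preprint *GRAB* (2026) treats $\ell_1$-penalized smoothed quantile regression with adaptive data. Lee (2016) and Fan, Lee and Shin (2023) develop asymptotics for a single response with persistent covariates.

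Log-determinants are familiar from self-normalized bounds for least squares (Lai and Wei, 1982; Abbasi-Yadkori, Pál and Szepesvári, 2011; Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Khamaru et al. (2021) and Lattimore (2023) show that such a term is unavoidable for one Gaussian response. The upper bounds in these works control a martingale that is linear in the parameter, which is not enough for the check loss. Ordinary symmetrization is unavailable, and the sequential contraction inequality of Rakhlin, Sridharan and Tewari (2015) carries logarithmic factors. We instead chain through data-dependent probability measures. That general device is due to Audibert and Bousquet (2007), and our Gaussian smoothing follows Audibert and Catoni (2011) and Oliveira (2013). The new step is a chain suited to a nuclear norm ball of random shape.

Section 2 defines the estimator, Section 3 states the bounds, Section 4 treats two classes of covariates, and Section 5 concludes. The proofs are in the Appendix.

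**Notations.** The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The singular values $\sigma_s(A)$ are in decreasing order, and $A_{*j}$ is the $j$th column of $A$. The matrix $X$ has rows $X_i^\top$. We write $\|a\|_V^2=a^\top Va$ and $\tau_*=\tau\wedge(1-\tau)$. The positive constants $c,C$ may change between lines and are absolute unless stated otherwise.

## 2. Approximate Estimator and Tuning

### 2.1. Coefficient Matrix

Let $\rho_\tau(z)=z(\tau-\mathbf 1\{z\le0\})$. For a positive definite matrix $V$, which may depend on the data, put
$$L(S)=\frac1{mn}\Big\{\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top S_{*j})+\lambda\|V^{1/2}S\|_*\Big\}.$$
An approximate estimator is any $\widehat\Gamma$ with
$$L(\widehat\Gamma)\le\min_SL(S)+\delta.\tag{2.1}$$
When $V$ is a multiple of the identity, this is the estimator of CHY. When $V=X^\top X$, the penalty acts on the singular values of $XS$, as in Chen, Dong and Chan (2013) for least squares. Replacing $X$ by $XV^{-1/2}$ reduces the general problem to the first case, so the algorithm of CHY applies.

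### 2.2. Tuning

Let $W_{ij}=\mathbf 1\{Y_{ij}\le X_i^\top\Gamma_{*j}\}-\tau$. The tuning parameter must dominate $2\|V^{-1/2}X^\top W\|$. For i.i.d. data, $W$ is independent of $X$, and CHY choose $\lambda$ by simulation. Under feedback this independence fails. Lemma 3.1 gives an explicit choice that remains valid.

## 3. Theory

### 3.1. Stochastic Risk of the Approximate Estimator

Fix nonrandom $u\ge1$, $\gamma\ge0$, $\kappa\ge1$, $N>0$, $\omega\in[\tau_*,1]$ and $V_0\succ0$, and let
$$D=\lceil m+p+\gamma+u\rceil.$$

**(A1)** (Sampling) For a filtration $(\mathcal F_i)$, $X_i$ is $\mathcal F_{i-1}$-measurable and $Y_i$ is $\mathcal F_i$-measurable. The nonrandom matrix $\Gamma$ has rank at most $r$, where $1\le r\le p\wedge m$. Given $\mathcal F_{i-1}$, the errors $e_{ij}=Y_{ij}-X_i^\top\Gamma_{*j}$, $j\le m$, are independent. Their conditional distribution functions $F_{ij}$ are continuous, with $F_{ij}(0)=\tau$.

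**(A2)** (Covariates) There are an event $\Omega$ and a possibly random matrix $M\succ0$ such that, on $\Omega$:

- (i) $V\succeq V_0$ and $\log\det(V_0^{-1}V)\le\gamma$;
- (ii) $X^\top X\preceq V\preceq\kappa M$;
- (iii) $\sum_i\min\{(X_i^\top a)^2,\|a\|_M^2/N\}\ge\|a\|_M^2/2$ for all $a$;
- (iv) $\sum_{i\in I}X_iX_i^\top\preceq\omega V$ whenever $|I|\le D$.

**(A3)** (Local density) There are constants $f,h>0$ with $|F_{ij}(z)-\tau|\ge f|z|$ for $|z|\le h$.

Assumption (A2) concerns only the realized design. The matrix $M$ defines the norm in which the error is measured, and $N$ is an effective sample size. Condition (iv) follows from (ii) when $\omega=1$; smaller values of $\omega$ give the gain in the tails. Assumption (A3) implies $fh\le\tau_*$. It requires no moments and no upper bound or derivative for a density.

**Lemma 3.1.** *Under (A1)–(A3), outside an event of probability at most $2e^{-u}$, on $\Omega$,*
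$$\|V^{-1/2}X^\top W\|\le14\sqrt{\omega D}.$$

The proof is in Section A.2. The lemma shows that $\lambda=28\sqrt{\omega D}$ is admissible in the following theorem. Define
$$\epsilon^2=\frac{\kappa\,\omega\,rD}{f^2mn}.$$

**Theorem 3.2.** *Assume (A1)–(A3) and fix $K\ge1$. There is a constant $C$, depending only on $K$, with the following property. Suppose that*
$$N(fh)^2\ge C\kappa\omega D.\tag{3.1}$$
*Then, outside an event of probability at most $4e^{-u}$, the following holds on $\Omega$. Whenever $\lambda>0$ and $\delta\ge0$ satisfy*
$$2\|V^{-1/2}X^\top W\|\le\lambda\le28K\sqrt{\omega D},\qquad \delta\le Kf\epsilon^2\frac{\lambda}{\sqrt{\omega D}},\tag{3.2}$$
*every $\widehat\Gamma$ satisfying (2.1) obeys*
$$\frac{\|M^{1/2}(\widehat\Gamma-\Gamma)\|_F^2}{mn}\le C\epsilon^2+\frac{25\,mn\,\delta^2}{N(fh)^2},\qquad
\|V^{1/2}(\widehat\Gamma-\Gamma)\|_*\le\frac{C\kappa r\sqrt{\omega D}}{f}.\tag{3.3}$$

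The proof is in Section A.4. The growth condition (3.1) involves neither the rank nor the size of $\Gamma$. The term containing $\delta$ vanishes for an exact minimizer. It is $O(\epsilon^2)$ over the whole range (3.2) if (3.1) holds with $rD$ in place of $D$.

The theorem rests on the next inequality, proved in Section A.3. Write $[z]_h=(-h)\vee(z\wedge h)$, let $H(t)=\int_0^t[z]_h\,dz$ be the Huber function, and put
$$\ell(\Delta)=\sum_{i,j}\{\rho_\tau(e_{ij}-X_i^\top\Delta_{*j})-\rho_\tau(e_{ij})\}.$$

**Proposition 3.3.** *Assume (A1)–(A3) and fix a nonrandom $R>0$. Outside an event of probability at most $2e^{-u}$, on $\Omega$,*
$$\ell(\Delta)\ge f\sum_{i,j}H(X_i^\top\Delta_{*j})-1000R\sqrt{\omega D}\qquad\text{whenever }\|V^{1/2}\Delta\|_*\le R.$$

For the normalized estimator, the design conditions take a simple form. Let
$$\Omega^*=\Big\{X^\top X\succeq V_0,\quad\log\det(V_0^{-1}X^\top X)\le\gamma,\quad\max_iX_i^\top(X^\top X)^{-1}X_i\le1/N\Big\}.$$

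**Corollary 3.4.** *Assume (A1) and (A3). Take $V=X^\top X$ and $\lambda=28\sqrt{\tau_*D}$, and suppose that*
$$N(fh)^2\ge C\tau_*D,\qquad mn\delta\le\min\{\tau_*rD/f,\ h\sqrt{N\tau_*rD}\}.$$
*Then*
$$\mathrm P\Big(\Omega^*\cap\Big\{\frac{\|X(\widehat\Gamma-\Gamma)\|_F^2}{mn}>\frac{C\tau_*rD}{f^2mn}\Big\}\Big)\le6e^{-u}.$$

*Proof.* Take $M=V$, $\kappa=1$ and $\omega=\tau_*$. On $\Omega^*$ we have $(X_i^\top a)^2\le\|a\|_V^2/N$, which gives (iii). It also gives (iv), because $fh\le\tau_*$ implies $N\ge D/\tau_*$. Now apply Lemma 3.1 and Theorem 3.2. ∎

The value of $\gamma$ need not be known in advance. Apply the corollary to each integer $\gamma\ge0$, with $u+\gamma$ in place of $u$. This permits the observed value $\widehat\gamma=\lceil\log\det(V_0^{-1}X^\top X)\rceil$, with $D=\lceil m+p+2\widehat\gamma+u\rceil$, at twice the failure probability.

**Remark 3.5 (The growth condition).** Suppose that $\Gamma$ has one nonzero column, that $\lambda\ge2\|V^{-1/2}X^\top W\|$, and that $\lambda>2\sqrt n$. The summed check loss has a subgradient $X^\top W'$ at zero, where $W'$ differs from $W$ in one column. On $\Omega$,
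$$\|V^{-1/2}X^\top W'\|\le\lambda/2+\sqrt n<\lambda.$$
Hence the minimizer is zero, however large $\Gamma$ is. For fixed $\tau$, a bound uniform in $\Gamma$ for this estimator therefore requires $n\gtrsim m+p$.

**Remark 3.6 (The optimization tolerance).** In Corollary 3.4, let $X$ be a nonrandom design in $\Omega^*$, and let the conditional densities be at most $\bar f$. Fix $\Delta$ of rank one with $t=\|X\Delta\|_F\ge\sqrt{mn}\,\epsilon$. The variable $\ell(\Delta)-\langle X^\top W,\Delta\rangle$ is nonnegative and has mean at most $\bar ft^2/2$. By Markov's inequality, Lemma 3.1 and the second bound in (3.3), with probability at least $1/2-6e^{-u}$,
$$mn\{L(\Gamma+\Delta)-\min L\}\le\bar ft^2+\tfrac32\lambda\big(t+Cr\sqrt{\tau_*D}/f\big)\le C\bar ft^2.$$
Thus, when $\bar f\asymp f$, a tolerance of larger order than $f\epsilon^2$ admits estimators whose squared error is of larger order than $\epsilon^2$.

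### 3.2. Minimax Lower Bound

**Theorem 3.7.** *Let $p\ge2$, $1\le r\le p\wedge m$, $\gamma\ge0$, $N\ge1$, $V_0\succ0$ and $fh\le\tau_*/2$. Suppose that*
$$n\ge Cpr(N+1/\tau_*)e^{\gamma/p}.\tag{3.4}$$
*For every estimator $\widetilde\Gamma$, there is a law satisfying (A1) and (A3) under which*
$$\mathrm P\Big(\Omega^*\cap\Big\{\frac{\|X(\widetilde\Gamma-\Gamma)\|_F^2}{mn}\ge\frac{c\,\tau_*r(m+p+\gamma)}{f^2mn}\Big\}\Big)\ge c.$$

The proof is in Section A.5. With $u$ a large constant, Corollary 3.4 and Theorem 3.7 identify (1.3) as the minimax order on $\Omega^*$. Condition (3.4) allows $\gamma=(p/2)\log n$ for large $n$. In that case, a term $rp\log n$ cannot be avoided by any method.

The construction uses quantile forecasts as covariates. A model in which the forecasts track the true quantiles is then indistinguishable from one in which the responses follow the forecasts. The idea of feeding an estimate back into the design comes from the Gaussian constructions of Khamaru et al. (2021) and Lattimore (2023). Our version uses Pólya urns and yields the factors $r$ and $\tau_*$.

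## 4. Two Classes of Covariates

### 4.1. Stable Designs

**Proposition 4.1.** *Suppose that, for nonrandom $\Sigma\succ0$ and $\beta\ge1$,*
$$\mathrm E[\min\{(X_i^\top a)^2,\beta^2\}\mid X_1,\dots,X_{i-1}]\ge3/4\qquad\text{whenever }\|a\|_\Sigma=1.\tag{4.1}$$
*Let $\bar\sigma>0$, $\kappa\ge1\vee(\bar\sigma/\sigma_{\min}(\Sigma))$ and $n\ge C\beta^2\{p\log(e\kappa)+u\}$. Then (A2) holds with*
$$V=V_0=n\bar\sigma I,\quad M=n\Sigma,\quad\gamma=0,\quad\omega=1,\quad N=n/\beta^2,$$
*and $\mathrm P(\Omega)\ge\mathrm P(\|X\|^2\le n\bar\sigma)-e^{-u}$.*

The proof is in Section A.6. Taking $u\asymp m+p$, the original estimator of CHY has squared prediction error $O\{\kappa r(m+p)/(f^2mn)\}$, without any mixing assumption.

This case contains the setting of CHY. For i.i.d. covariates with covariance $\Sigma$, the inequality $(t^2-\beta^2)_+\le|t|^3/(2\beta)$ gives (4.1) with $\beta=2\sup_{\|a\|_\Sigma=1}\mathrm E|X_1^\top a|^3$. Their density bounds $\underline f^\tau$ and $\bar f'$ give (A3) with $f=(\underline f^\tau\wedge1)/2$ and $h=\underline f^\tau/(2\bar f')$. We take $\bar\sigma\asymp\sigma_{\max}(\Sigma)$ and $\kappa\asymp(\sigma_{\max}(\Sigma)\vee1)/(\sigma_{\min}(\Sigma)\wedge1)$.

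We read two of their hypotheses in the form that their proof requires. First, their symmetrization uses conditional independence of the responses. Second, their growth constant $\nu_\tau$ is formed from sums over responses, while their prediction norm uses averages. Their quadratic minorization therefore needs $\nu_\tau/\sqrt m$ in place of $\nu_\tau$. Remark 3.5 shows that such a restriction on $m$ is necessary. So corrected, their growth condition implies $N(fh)^2\gtrsim\kappa r(m+p)\log(pm)$.

Their simulated tuning parameter satisfies (3.2) with the probability they prescribe. Up to constants, Theorem 3.2 thus improves their theorem in three respects, even for i.i.d. data.

1. The factor $\log(pm)$ and the bound $B_p$ disappear from (1.2).
2. The growth condition is weaker by a factor $r\log(pm)$ for exact minimizers, and by $\log(pm)$ at the full tolerance.
3. Their tolerance, which is $mn\delta\lesssim\lambda\sqrt{\bar\sigma m}$ in our scaling, is enlarged by a factor of at least $r\sqrt{1+p/m}$.

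### 4.2. Persistent Designs

Let $X_i=P(1,Z_i^\top)^\top$, where $P$ is nonrandom and invertible, and
$$Z_{ik}=\phi_kZ_{i-1,k}+\varepsilon_{ik},\qquad Z_{0k}=0,\quad\phi_k\in[0,1],\quad k\le p-1.$$
Suppose that the stacked innovations equal $\Upsilon\zeta$, where $\Upsilon$ is nonrandom and $K^{-1}I\preceq\Upsilon\Upsilon^\top\preceq KI$. The entries of $\zeta$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. This covers stationary, nearly integrated, integrated and cointegrated covariates. The innovations may depend on past errors $e_{ij}$.

**Proposition 4.2.** *There are constants $c,C$, depending only on $K$, such that the following holds. If $n\ge C(p+u)$, then $\mathrm P(\Omega^*)\ge1-e^{-u}$ for some nonrandom $V_0\succ0$, with*
$$\gamma=C(p+u),\qquad N=\frac{cn}{p+u+\log n}.$$

The proof is in Section A.7. Assume also (A1), (A3) and
$$n(fh)^2\ge C\tau_*(p+u+\log n)(m+p+u).$$
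Then the estimator of Corollary 3.4 satisfies, with probability at least $1-7e^{-u}$,
$$\frac{\|X(\widehat\Gamma-\Gamma)\|_F^2}{mn}\le\frac{C\tau_*r(m+p+u)}{f^2mn}.$$
Neither the bound nor the tuning depends on $P$ or on the roots $\phi_k$.

## 5. Conclusions and Future Works

For designs with small leverages, temporal dependence enters the minimax rate of factorisable quantile regression through a single log-determinant. A convex estimator attains this rate even when it is computed approximately.

The responses must still be independent given the past. The leverage condition excludes strongly explosive covariates. The lower bound is proved only in the range (3.4), and the constants have not been optimized. These points remain for future work.

## APPENDIX

Replacing $(Y,\Gamma,\tau)$ by $(-Y,-\Gamma,1-\tau)$ if necessary, we assume that $\tau=\tau_*\le1/2$.

### A.1. Technical Details

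The first lemma is the standard PAC-Bayesian inequality. KL denotes relative entropy.

**Lemma A.1.** *Let $g$ be a jointly measurable random function with $\mathrm Ee^{g(x)}\le1$ for each $x$, and let $\pi$ be a nonrandom probability measure. With probability at least $1-e^{-t}$, every probability measure $\nu$ that integrates $g$ satisfies $\int g\,d\nu\le\mathrm{KL}(\nu,\pi)+t$.*

*Proof.* By Fubini's theorem and Markov's inequality, $\int e^g d\pi\le e^t$ with the stated probability. Now use $\int g\,d\nu\le\mathrm{KL}(\nu,\pi)+\log\int e^g d\pi$. ∎

On $\Omega$, for $\|a\|_V\le1$, $\|b\|\le1$ and $0<s\le1$, the formula for Gaussian relative entropy and (i) give
$$\begin{aligned}
\mathrm{KL}\{\mathcal N(a,s^2V^{-1}/p),\mathcal N(0,V_0^{-1}/p)\}&\le(p+\gamma)/2+p\log(1/s),\\
\mathrm{KL}\{\mathcal N(b,s^2I_m/m),\mathcal N(0,I_m/m)\}&\le m/2+m\log(1/s).
\end{aligned}\tag{A.1}$$

Put $U_{ij}=F_{ij}(e_{ij})$. Given $\mathcal F_{i-1}$, these variables are independent and uniform on $[0,1]$. Let $B_{ij}=\mathbf 1\{U_{ij}\le2\tau\}$ and $G(z)=\tau+f[z]_h\in[0,2\tau]$. Define
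$$\xi_{ij}(t)=\int_0^t\big(\mathbf 1\{U_{ij}\le G(z)\}-G(z)\big)dz,\qquad \mathcal Z(S)=\sum_{i,j}\xi_{ij}(X_i^\top S_{*j}),$$
$$|S|^2=\sum_{i,j}(B_{ij}+4\tau)(X_i^\top S_{*j})^2.$$

**Lemma A.2.**

(a) *Almost surely, $\ell(S)\ge f\sum_{i,j}H(X_i^\top S_{*j})+\mathcal Z(S)$ for all $S$.*

(b) *For nonrandom $S,S'$ and $\theta\in\mathbb R$,*
$$\mathrm E\exp\big[\theta\{\mathcal Z(S)-\mathcal Z(S')\}-\theta^2|S-S'|^2/2\big]\le1.$$
*The same holds with $\langle X^\top W,\cdot\rangle$ in place of $\mathcal Z$.*

(c) *Outside an event of probability at most $e^{-u}$, on $\Omega$, we have $|S|^2\le23\omega\|V^{1/2}S\|_F^2$ for all $S$.*

*Proof.* (a) The identity of Knight (1998) reads
$$\rho_\tau(e-t)-\rho_\tau(e)=\int_0^t(\mathbf 1\{e\le z\}-\tau)\,dz.$$
For $z>0$ we have $G(z)\le F_{ij}(z)$, so $U_{ij}<G(z)$ implies $e_{ij}\le z$. For $z<0$, $e_{ij}\le z$ implies $U_{ij}\le F_{ij}(z)\le G(z)$. Almost surely, $U_{ij}=G(z)$ for at most one $z$. The integral is therefore at least $\xi_{ij}(t)+fH(t)$ for either sign of $t$.

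(b) We use both quadratic variations, as in Bercu and Touati (2008). Since $e^{x-x^2/2}\le1+x+x^2/2$, a centered variable $x$ satisfies $\mathrm E\exp(x-x^2/2-\mathrm Ex^2/2)\le1$.

Take $x=\theta\{\xi_{ij}(X_i^\top S_{*j})-\xi_{ij}(X_i^\top S'_{*j})\}$ and $t=X_i^\top(S-S')_{*j}$. Given $\mathcal F_{i-1}$, $x$ is centered, and
$$x^2\le\theta^2t^2(B_{ij}+4\tau^2),\qquad\mathrm E(x^2\mid\mathcal F_{i-1})\le2\tau\theta^2t^2.$$
Note that $4\tau^2+2\tau\le4\tau$. Multiply the conditional inequalities over $j$, and then iterate over $i$. The linear case is the same argument with $G\equiv\tau$.

(c) Let $\psi(t)=\min(Dt^2/\omega,1)$. For $y\in[0,1]$ we have $1+2\tau(e^y-1)\le e^{4\tau y}$. Hence $g_j(a)=\sum_i(B_{ij}-4\tau)\psi(X_i^\top a)$ satisfies $\mathrm Ee^{g_j(a)}\le1$. Apply Lemma A.1 for each $j$, with $\pi=\mathcal N(0,V_0^{-1}/p)$ and $t=u+\log m$.

For $\|a\|_V=1$, choose $\nu=\mathcal N(a,V^{-1}/p)$. By (ii), $\int\|Xa'\|^2d\nu(a')\le2$. Thus (A.1) gives
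$$\int\sum_iB_{ij}\psi(X_i^\top a')\,d\nu(a')\le8\tau D/\omega+D\le9D.$$
By symmetry of the perturbation, $|X_i^\top a'|\ge|X_i^\top a|$ with $\nu$-probability at least $1/2$. Consequently
$$\sum_iB_{ij}\min\{(X_i^\top a)^2,\omega/D\}\le18\omega.$$
By (iv), fewer than $D$ of the squares $(X_i^\top a)^2$ exceed $\omega/D$, and their sum is at most $\omega$. Also $4\tau\|Xa\|^2\le4\omega$. Add these three bounds, rescale, and sum over the columns of $S$. ∎

### A.2. Proof of Lemma 3.1

Apply Lemma A.1 to
$$g(a,b)=\theta a^\top X^\top Wb-\theta^2|ab^\top|^2/2,$$
with $t=u$ and the product of the two centered Gaussian measures in (A.1). For $\|a\|_V=\|b\|=1$, take $\nu=\mathcal N(a,V^{-1}/p)\otimes\mathcal N(b,I/m)$. By Lemma A.2(c), $\int|a'b'^\top|^2d\nu\le92\omega$. Hence
$$\theta a^\top X^\top Wb\le46\omega\theta^2+D.$$
The choice $\theta=\sqrt{D/(46\omega)}$ proves the lemma, since $2\sqrt{46}<14$. ∎

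### A.3. Proof of Proposition 3.3

*Step 1: nonrandom measures.* Let $q=p\wedge m$. Let $\mathcal W$ consist of all nonincreasing sequences $w_1,\dots,w_q$ of positive multiples of $1/q$ with sum at most 2. Then $|\mathcal W|\le\binom{2q}{q}\le4^q$. For $k\ge-1$, define
$$\eta_k(w)^2=\sum_{s\le q}w_s^2\min(1,s/2^k)^2.$$
We have $\eta_{k-1}\le2\eta_k$, and $\eta_k\to0$ as $k\to\infty$. Moreover,
$$\sum_{k\ge0}2^{k/2}\eta_k(w)\le14.\tag{A.2}$$
Indeed, for the indicator of $\{1,\dots,t\}$ in place of $w$, the sum is at most
$$t\sum_{k\ge0}\min\{(2^k/t)^{1/2},(t/2^k)^{1/2}\}\le7t.$$
The sequence $w$ is the combination of these indicators with nonnegative coefficients $w_t-w_{t+1}$, where $w_{q+1}=0$. Since $\eta_k$ is a norm and $\sum_tt(w_t-w_{t+1})\le2$, (A.2) follows.

Let $\pi_{w,k}$ be the law of
$$S=R\sum_{s\le2^k\wedge q}w_sa_sb_s^\top,\tag{A.3}$$
where all $a_s\sim\mathcal N(0,V_0^{-1}/p)$ and $b_s\sim\mathcal N(0,I/m)$ are independent. For $k=-1$ the sum is zero.

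For each $w\in\mathcal W$ and $k\ge0$, apply Lemma A.1 to
$$g(S,S')=\theta\{\mathcal Z(S')-\mathcal Z(S)\}-\theta^2|S-S'|^2/2,$$
with $\pi=\pi_{w,k}\otimes\pi_{w,k-1}$ and
$$\theta=\frac1{R\eta_k(w)}\sqrt{\frac{8\cdot2^kD}{621\omega}},\qquad t=u+q\log4+(k+1)\log2\le\tfrac32\,2^kD.$$
The failure probabilities sum to at most $e^{-u}$. From now on we work on $\Omega$, outside these events and the exceptional event of Lemma A.2(c).

*Step 2: data-dependent measures.* Given $\Delta$ in the ball, write its singular value decomposition as $V^{1/2}\Delta=R\sum_{s\le q}\sigma_s\mathbf u_s\mathbf v_s^\top$, with $\sum_s\sigma_s\le1$. Put $w_s=(\lfloor q\sigma_s\rfloor+1)/q$. Then $w\in\mathcal W$ and $\sigma_s\le w_s$.

Let $\nu_k$ be the law of (A.3) with independent
$$a_s\sim\mathcal N\big(V^{-1/2}\mathbf u_s,(s/2^k)^2V^{-1}/p\big),\qquad b_s\sim\mathcal N\big((\sigma_s/w_s)\mathbf v_s,(s/2^k)^2I/m\big).$$
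Relative entropy does not increase under a measurable map. By (A.1) and $\sum_{s\le2^k}\log(2^k/s)\le2^k$,
$$\mathrm{KL}(\nu_k,\pi_{w,k})\le\tfrac32\,2^kD.\tag{A.4}$$

Under $\nu_k$, the $s$th summand of $V^{1/2}S$ has mean $R\sigma_s\mathbf u_s\mathbf v_s^\top$. With $x=s/2^k\le1$ and $y=\sigma_s/w_s\le1$, its total variance is
$$R^2w_s^2\{(1+x^2)(y^2+x^2)-y^2\}\le3R^2w_s^2x^2.$$
Adding the variances and the squared bias gives $\int\|V^{1/2}(S-\Delta)\|_F^2d\nu_k\le3R^2\eta_k^2$. Minkowski's inequality and Lemma A.2(c) then yield
$$\iint|S-S'|^2d\nu_k\,d\nu_{k-1}\le23\omega\cdot3R^2(\eta_k+\eta_{k-1})^2\le621\omega R^2\eta_k^2.$$

*Step 3: summation.* Use the inequality of Step 1 with $\nu=\nu_k\otimes\nu_{k-1}$. By (A.4), the relative entropy plus $t$ is at most $4\cdot2^kD$. Therefore
$$\int\mathcal Z\,d\nu_{k-1}-\int\mathcal Z\,d\nu_k\le\frac{621}2\theta\omega R^2\eta_k^2+\frac{4\cdot2^kD}\theta\le71R\sqrt{\omega D}\,2^{k/2}\eta_k.$$
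We have $\int\mathcal Z\,d\nu_{-1}=0$. Each path of $\mathcal Z$ is Lipschitz, so $\int\mathcal Z\,d\nu_k\to\mathcal Z(\Delta)$. Summing over $k$ and using (A.2) gives $\mathcal Z(\Delta)\ge-994R\sqrt{\omega D}$. Lemma A.2(a) finishes the proof. ∎

### A.4. Proof of Theorem 3.2

Set
$$\lambda_0=1000K\sqrt{\omega D},\qquad R=3600\kappa r\lambda_0/f,\qquad d_0=h\sqrt N.$$
By (3.2), $\lambda\le\lambda_0$ and $mn\delta\le\lambda R/4$. For large $C$, (3.1) gives $fd_0\ge180\sqrt\kappa\lambda_0$. We work on the part of $\Omega$ where Proposition 3.3 holds for both radii $R$ and $\sqrt\kappa d_0$.

*Step 1: curvature.* If $d=\|a\|_M\le d_0$, then $H(t)\ge\frac12\min(t^2,d^2/N)$, so (iii) gives $\sum_iH(X_i^\top a)\ge d^2/4$. By convexity, for all $a$,
$$\sum_iH(X_i^\top a)\ge\tfrac14\min(d^2,d_0d).\tag{A.5}$$
For a matrix $\Delta$, write
$$A=V^{1/2}\Delta,\qquad d_j=\|\Delta_{*j}\|_M,\qquad E=\sum_j\min(d_j^2,d_0d_j).$$
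The set $\mathcal S=\{\Delta:L(\Gamma+\Delta)\le L(\Gamma)+\delta\}$ is convex and contains $0$ and $\widehat\Gamma-\Gamma$. If $\Delta\in\mathcal S$ and $\|A\|_*\le R$, Proposition 3.3 and (A.5) give $fE/4\le mn\delta+\lambda R+\lambda_0R$. Hence
$$E\le9\lambda_0R/f.\tag{A.6}$$

*Step 2: localization.* Keep such a $\Delta$. Put $A_0=V^{1/2}\Gamma$ and $\|A\|_{(r)}=\sum_{s\le r}\sigma_s(A)$. The inequality of Mirsky (1960) states that $\|A_0+A\|_*\ge\sum_s|\sigma_s(A_0)-\sigma_s(A)|$. Since $A_0$ has rank at most $r$,
$$\|A_0+A\|_*-\|A_0\|_*\ge\|A\|_*-2\|A\|_{(r)}.$$
By convexity, $\ell(\Delta)\ge\langle X^\top W,\Delta\rangle\ge-\lambda\|A\|_*/2$. Membership in $\mathcal S$ therefore implies
$$\|A\|_*\le4\|A\|_{(r)}+R/2.$$

Write $\|A\|_{(r)}=\langle O,A\rangle$, where $O$ is a partial isometry of rank $r$. The column norms $o_j$ of $O$ satisfy $o_j\le1$ and $\sum_jo_j^2=r$. Splitting the columns according to whether $d_j\le d_0$, and using (A.6), we obtain
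$$4\|A\|_{(r)}\le4\sqrt\kappa\sum_jo_jd_j\le4\sqrt{\kappa rE}+\frac{4\sqrt\kappa E}{d_0}\le\frac R5+\frac R5.$$
Thus $\|A\|_*\le0.9R$, and no point of $\mathcal S$ has $\|A\|_*=R$. By convexity, all of $\mathcal S$ lies in the ball of radius $R$. This proves the second bound in (3.3), and shows that (A.6) holds for $\Delta=\widehat\Gamma-\Gamma$.

*Step 3: large columns.* For this $\Delta$, let $J=\{j:d_j>d_0\}$. Let $\Delta^j$ keep only the $j$th column of $\Delta$. For $j\in J$, the matrix $(d_0/d_j)\Delta^j$ lies in the ball of radius $\sqrt\kappa d_0$. Proposition 3.3, (A.5) and convexity give
$$\ell(\Delta^j)\ge d_j(fd_0/4-\sqrt\kappa\lambda_0).$$
Comparing $\widehat\Gamma$ with $\widehat\Gamma-\sum_{j\in J}\Delta^j$ in (2.1) gives
$$\sum_{j\in J}\ell(\Delta^j)\le mn\delta+\sqrt\kappa\lambda\sum_{j\in J}d_j.$$
Hence $\sum_{j\in J}d_j\le5mn\delta/(fd_0)$. Finally,
$$\|M^{1/2}\Delta\|_F^2\le E+\Big(\sum_{j\in J}d_j\Big)^2,$$
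and (A.6) gives the first bound in (3.3). ∎

### A.5. Proof of Theorem 3.7

An invertible linear change of covariates preserves the rank, the loss and the leverages. It can also carry any $V_0$ to any other. We may therefore choose $V_0$ in each construction.

Put $b=\tau/(4f)$. For $\theta\in[-1,1]$, let $P_\theta$ have density
$$f(1-\theta)\ \text{ on }[-4b,-3b),\qquad f\ \text{ on }[-3b,3b],\qquad f(1+\theta)\ \text{ on }(3b,4b].$$
The remaining mass $1-2\tau$ is uniform on $(4b,5b]$. On $[-3b,3b]$, the distribution function is $\tau+f(y-b\theta)$. So the $\tau$-quantile is $b\theta$, and (A3) holds because $h\le2b$. Note that $P_\theta$ is affine in $\theta$. Below, unused observations have $X_i=0$, and unused responses have law $P_0$.

*Step 1: the term $r(m+p)$.* Use each standard basis vector $T=\lfloor n/p\rfloor$ times as a covariate. With $V_0=TI$, the event $\Omega^*$ is certain.

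Let $\Gamma=b\Theta$, where $\Theta$ is supported on its first $r$ rows or first $r$ columns, whichever gives $d=r(p\vee m)$ entries. These entries are independent and uniform on $\{\pm\varepsilon\}$, with $\varepsilon=(4T\tau)^{-1/2}\le1/2$. The responses have laws $P_{\Theta_{kj}}$. Changing one sign gives relative entropy
$$\frac{T\tau\varepsilon}2\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac38.$$
We now follow Assouad's argument. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. So at least $d/8$ signs are wrong with probability at least $1/7$. Each wrong sign adds at least $Tb^2\varepsilon^2=\tau/(64f^2)$ to $\|X(\widetilde\Gamma-\Gamma)\|_F^2$.

This proves the bound with $m+p$ in place of $m+p+\gamma$. It remains to prove the bound with $\gamma$ alone when $\gamma\ge C_1p$, for a large absolute constant $C_1$.

*Step 2: two indistinguishable models.* Let $r'=r\wedge\lceil c_1p\rceil$, with $c_1\le1/4$ chosen below. Put $p'=p-r'\ge p/2$ and $T=\lfloor n/p'\rfloor$. Let $\Lambda=\gamma/(2p)$, and define $\alpha$ by
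$$T\tau=4\alpha(e^\Lambda-1).$$
By (3.4), $\alpha\ge C_2r(N\tau+1)$ and $T\ge C_2N$, where $C_2$ can be made as large as we wish.

Order the observations lexicographically by $(t,k)$, for $0\le t<T$ and $k\le p'$. For $j\le r'$, let $S^\pm$ count the times $s<t$ at which $Y_{(s,k),j}\in\pm(3b,4b]$. With $\mathbf e_k$ the $k$th basis vector of $\mathbb R^{p'}$, set
$$\widehat\theta_{kj}(t)=\frac{S^+-S^-}{2\alpha+S^++S^-},\qquad X_{(t,k)}=\big(\mathbf e_k^\top,\widehat\theta_{k1}(t),\dots,\widehat\theta_{kr'}(t)\big)^\top.$$
Given the past, the responses are independent and follow one of two models.

- *Model I*, indexed by $\Theta\in[-1,1]^{p'\times r'}$: here $Y_{(t,k),j}\sim P_{\Theta_{kj}}$ and $\Gamma^{\rm I}=b\begin{pmatrix}\Theta&0\\0&0\end{pmatrix}$.
- *Model II*: here $Y_{(t,k),j}\sim P_{\widehat\theta_{kj}(t)}$ and $\Gamma^{\rm II}=b\begin{pmatrix}0&0\\I_{r'}&0\end{pmatrix}$.

Both models satisfy (A1) and (A3). Give the entries of $\Theta$ independent priors with density proportional to $(1-\theta^2)^{\alpha-1}$. The posterior is a product of rescaled beta laws, with means $\widehat\theta_{kj}(t)$. Since $P_\theta$ is affine in $\theta$, the mixture of Model I has exactly the conditional laws of Model II. Denote their common law by $Q$.

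*Step 3: moments.* Under $Q$, the sequences $\widehat\theta_{kj}(\cdot)$ are centered and i.i.d. over $(k,j)$. Fix one of them, with parameter $\theta$, and put $z_t=\widehat\theta(t)-\theta$. The count $J_t=S^++S^-$ is binomial with parameters $(t,\tau/2)$ and is independent of $\theta$. Moreover,
$$z_t=\frac{(S^+-S^--J_t\theta)-2\alpha\theta}{2\alpha+J_t}.$$
Given $(\theta,J_t)$, the bracket is a sum of $J_t$ independent centered variables, each bounded by 2 and of variance $1-\theta^2$. Also $\mathrm E\theta^2=1/(2\alpha+1)$ and $\mathrm E\theta^4\le\alpha^{-2}$. Hence
$$\mathrm E(z_t^2\mid J_t)=\frac{2\alpha}{(2\alpha+1)(2\alpha+J_t)},\qquad\mathrm E(z_t^4\mid J_t)\le\frac C{(2\alpha+J_t)^2}.$$

Let $y_t=(2\alpha+t\tau/2)^{-1}$. By Jensen's inequality and the binomial bound $\mathrm E\{(J_t+1)(J_t+2)\}^{-1}\le(t\tau/2)^{-2}$,
$$\mathrm Ez_t^2\ge\tfrac23y_t,\qquad(\mathrm Ez_t^4)^{1/2}\le Cy_t.$$
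Comparison with an integral gives $2\Lambda/\tau\le\sum_{t<T}y_t\le3\Lambda/\tau$. Let a bar denote the average over $t$. Since $y_t\le2/\{\tau(t+1)\}$, Minkowski's inequality gives $T\,\mathrm E\bar z^2\le C/\tau$.

Let $v_{kj}\in\mathbb R^T$ have entries $\widehat\theta_{kj}(t)-\bar\Theta_{kj}$, where $\bar\Theta_{kj}$ is the time average of $\widehat\theta_{kj}$. These entries equal $z_t-\bar z$. For large $C_1$, it follows that
$$\mu:=\mathrm E\|v_{kj}\|^2\ge\Lambda/\tau,\qquad\mathrm E\|v_{kj}\|^4\le C\mu^2.\tag{A.7}$$

*Step 4: the design.* Let $A_k$ be the Gram matrix of $v_{k1},\dots,v_{kr'}$, and let $A=\sum_kA_k$. The matrices $A_k$ are i.i.d., with $\mathrm EA_k=\mu I$. Expanding the fourth moment of $\|\sum_ja_jv_{kj}\|$ and using (A.7) gives
$$\{\mathrm E(a^\top A_ka)^2\}^{1/2}\le C_3\mu\|a\|^2.$$
For i.i.d. positive semidefinite matrices with this moment bound, Theorem 3.1 of Oliveira (2013) states that, with probability at least $1/2$,
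$$A\succeq p'\mu\big\{1-7C_3\sqrt{(r'+3)/p'}\big\}I.$$
If $r'\ge2$, then $r'+3\le10c_1p'$, and a small $c_1$ gives $A\succeq p'\mu I/2$. If $r'=1$, the Paley–Zygmund inequality gives the same conclusion with probability at least an absolute constant.

By Latała (2005), a $p'\times r'$ matrix with $r'\le p'$ and i.i.d. centered entries $x$ has expected spectral norm at most $C\sqrt{p'}(\mathrm Ex^4)^{1/4}$. This applies to $\bar\Theta$, whose entries have fourth moment at most $\mathrm E\theta^4$. Doob's inequality gives $\mathrm E\max_tv_{kj}(t)^2\le C/\alpha$. By Markov's inequality, there is thus an event $\mathcal G$, determined by the data, with $Q(\mathcal G)\ge c_2$, on which
$$A\succeq\frac{p'\mu}2I,\quad\operatorname{tr}A\le Cr'p'\mu,\quad\|\bar\Theta\|^2\le\frac{Cp'}\alpha,\quad\sum_{k,j}\max_tv_{kj}(t)^2\le\frac{Cp'r'}\alpha.$$
These constants do not depend on $C_1$ or $C_2$.

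For $a=(a_1,a_2)\in\mathbb R^{p'}\times\mathbb R^{r'}$,
$$\|Xa\|^2=T\|a_1+\bar\Theta a_2\|^2+a_2^\top Aa_2.\tag{A.8}$$
We have $T\ge\alpha/\tau$ and $\mu\ge1/\tau$. On $\mathcal G$, the bounds on $A$ and $\bar\Theta$ therefore imply
$$X^\top X\succeq V_0:=c\,\operatorname{diag}\{(\alpha/\tau)I_{p'},\ p'\mu I_{r'}\}.$$
By (A.8), $\det(X^\top X)=T^{p'}\det A$. The arithmetic-geometric mean inequality gives
$$\log\det(V_0^{-1}X^\top X)\le p'\log(CT\tau/\alpha)+Cr'\le\gamma/2+Cp\le\gamma$$
for large $C_1$. By (A.8) and the Cauchy–Schwarz inequality, the leverage of observation $(t,k)$ is at most
$$\frac1T+\frac2{p'\mu}\sum_jv_{kj}(t)^2\le\frac1T+\frac{Cr\tau}\alpha\le\frac1N$$
for large $C_2$. Hence $\mathcal G\subset\Omega^*$.

*Step 5: separation.* On $\mathcal G$, (A.8) shows that for every $\Theta$,
$$\|X(\Gamma^{\rm II}-\Gamma^{\rm I})\|_F^2\ge b^2\operatorname{tr}A\ge c\,\tau r\gamma/f^2=:4s^2.$$
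Split $\mathcal G$ according to whether $\|X(\widetilde\Gamma-\Gamma^{\rm II})\|_F\ge s$. If this part has $Q$-probability at least $c_2/2$, Model II proves the claim. Otherwise the other part has probability at least $c_2/2$ under Model I for some $\Theta$. On that part, $\|X(\widetilde\Gamma-\Gamma^{\rm I})\|_F\ge s$. ∎

### A.6. Proof of Proposition 4.1

On the event $\|X\|^2\le n\bar\sigma$, only (iii) needs proof. Put
$$\Phi(a)^2=\sum_i\min\{(X_i^\top a)^2,\beta^2\}.$$
For fixed $a$ with $\|a\|_\Sigma=1$, the summands lie in $[0,\beta^2]$ and have conditional means at least $3/4$. The multiplicative Chernoff bound, obtained by successive conditioning, gives
$$\mathrm P\{\Phi(a)^2<2n/3\}\le\exp\{-n/(216\beta^2)\}.$$
Take a union bound over a net of the $\Sigma$-unit sphere with radius $0.1/\sqrt\kappa$ and size at most $(1+20\sqrt\kappa)^p$. Since
$$|\Phi(a)-\Phi(a')|\le\|X(a-a')\|\le\sqrt{n\kappa}\,\|a-a'\|_\Sigma,$$
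we obtain $\Phi(a)\ge(\sqrt{2/3}-0.1)\sqrt n\ge\sqrt{n/2}$ on the whole sphere. This is (iii). ∎

### A.7. Proof of Proposition 4.2

By invariance we may take $P=I$. Constants in this proof depend on $K$. Let $\mathsf L$ be the $n\times n$ lag matrix, and define the commuting matrices
$$T_\phi=(I-\phi\mathsf L)^{-1},\qquad F_\phi=(I-\mathsf L)T_\phi=I-(1-\phi)\mathsf LT_\phi.$$
For $0\le\phi<1$, both $\|T_\phi\|$ and the squared row norms of $T_\phi$ are at most $1/(1-\phi)$. Hence $\|F_\phi\|\le2$ for all $\phi\in[0,1]$.

Take $J=C_4(p+u)$, $l=n/J\ge2$, $\phi=1-1/l$ and $F=F_\phi$. This is the filter of Phillips and Magdalinos (2009), used here only as a device of proof.

*Step 1: the filtered design.* The $k$th column of $FZ$ is $G_k\varepsilon_{*k}$, where $G_k=T_{\phi\wedge\phi_k}F_{\phi\vee\phi_k}$. Put $l_k=1/\{1-(\phi\wedge\phi_k)\}\le l$. Then $\|G_k\|\le2l_k$, and the squared row norms of $G_k$ are at most $4l_k$. The entries on its $t$th subdiagonal are at least
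$$(\phi\wedge\phi_k)^t-t\{1-(\phi\vee\phi_k)\}\ge1-2t/l_k.$$
Summing their squares over $0\le t\le l_k/4$ gives $\|G_k\|_F^2\ge3nl_k/64$. Also $F\mathbf 1=(\phi^{i-1})_{i\le n}$ has squared norm at least $l/8$.

Let $V_1=\mathrm E(X^\top F^\top FX)\succ0$, and fix $a=(a_0,\dots,a_{p-1})$ with $\|a\|_{V_1}=1$. Then
$$FXa=a_0F\mathbf 1+\mathcal B\zeta,\qquad\mathcal B=[a_1G_1\ \cdots\ a_{p-1}G_{p-1}]\Upsilon,$$
and $a_0^2\|F\mathbf 1\|^2+\|\mathcal B\|_F^2=1$. It follows that $a_0^2\le8/l$ and $\sum_{k\ge1}a_k^2l_k\le C/n$. Thus $\|\mathcal B\|^2\le C/J$, and the rows of $\mathcal B$ have squared norm at most $C/n$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathrm P(|\zeta^\top A\zeta-\operatorname{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
Apply it to $A=\mathcal B^\top\mathcal B$, and apply the sub-Gaussian tail bound to the cross term. This gives $|\|FXa\|^2-1|\le1/4$ with probability at least $1-4e^{-cJ}$.

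Now take a union bound over a $1/4$-net of the $V_1$-unit sphere, of size at most $9^p$, and also over the sub-Gaussian coordinates of $\mathcal B\zeta$. For large $C_4$, with probability at least $1-e^{-u}$,
$$\tfrac12V_1\preceq X^\top F^\top FX\preceq\tfrac32V_1,\qquad\max_i(FXa)_i^2\le C\,\frac{p+u+\log n}n\|a\|_{V_1}^2\ \text{ for all }a.\tag{A.9}$$

*Step 2: removing the filter.* Since $\|F\|\le2$, (A.9) gives $X^\top X\succeq V_0:=V_1/8$. The rows of $I-F$ have norm at most $l^{-1/2}$, so
$$|X_i^\top a|\le|(FXa)_i|+l^{-1/2}\|Xa\|.$$
Together with (A.9), this proves the leverage bound.

Finally, $F^{-1}=I+l^{-1}\mathsf LT_1$, and the cumulative sum matrix $T_1$ satisfies
$$\sigma_s(T_1)=\Big\{2\sin\frac{(2s-1)\pi}{4n+2}\Big\}^{-1}\le\frac{2n}s.$$
Hence $\sigma_s(F^{-1})\le1+2J/s$. Apply Horn's inequality $\prod_{s\le p}\sigma_s(AB)\le\prod_{s\le p}\sigma_s(A)\sigma_s(B)$ to $X=F^{-1}(FX)$. This yields
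$$\log\det(V_0^{-1}X^\top X)\le p\log12+2\sum_{s\le p}\log\frac{p+2J}s\le p\log12+2(p+2J),$$
which is at most $C(p+u)$. ∎
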